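# What Is a Play Count Worth? Replaying Policies as Bandit Arms in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Tree Markov Decision Problem (T-MDP), one episode counts as a "play" of every terminal state that its policy could have reached. Shah et al. credit a policy with the smallest play count among its terminal states, even if the policy itself was never run. We ask how many genuine plays such a count is worth: how many independent episodes of the policy can be extracted from the log, up to total variation error $\delta$? We show that a count of $n$ is worth $n-\Theta(\sqrt{n\ln(1/\delta)})$ episodes, whatever the size and depth of the tree, and however adaptively the log was collected. The algorithm stamps each logged episode with a random time, and sorts. We also characterise what uneven play counts are worth, and extend the method to replay entire learning algorithms. The tree structure is essential: in general MDPs with $S$ states, the same coverage is worth only $\tilde\Theta(\delta n/S)$ episodes.

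## 1 Introduction

A bandit arm that has been pulled $n$ times comes with $n$ independent samples. From them one can estimate a mean, a quantile or a risk measure, and run any standard test. Reinforcement learning has no comparable guarantee, since the data about one policy is usually scattered over the episodes of many others.

Shah, Anandanarayanan, Moharir and Kalyanakrishnan [1] treat the policies of a T-MDP as bandit arms that share data. They assign each policy $\pi$ a *play count* $n(\pi)$, and use it to set the width of a confidence interval for the value of $\pi$. In this paper, we ask whether the name can be taken literally. Does a log with $n(\pi)\ge n$ contain about $n$ independent episodes of $\pi$?

An example, which we call the *star*, shows the difficulty. The starting state leads uniformly at random to one of $K$ states, each offering the actions *left* and *right*. The target $\pi$ goes left everywhere. For each $i\le K$, the log has $n$ episodes of the policy that goes left only at state $i$. Then $n(\pi)=n$. Yet for $K\ge2$ no logged policy covers $\pi$, and for $K\gg n$ most states are never seen with the action left. Existing replay methods fail on this example (Section 6).

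We show that all but $O(\sqrt n)$ of the $n$ plays can nevertheless be recovered, on every tree and without knowing the transition probabilities. Our contributions are

1. an algorithm, Replay-T, that extracts $n-3\sqrt{2n\ln(5/\delta)}$ independent episodes from any adaptive log, together with an anytime guarantee (Theorem 2 and Corollary 5);
2. a lower bound showing that this loss is optimal up to a constant factor (Theorem 9);
3. an instance-specific criterion for logs with uneven play counts (Theorems 6 and 10);
4. a replay guarantee for arbitrary learning algorithms (Theorem 7); and
5. nearly matching bounds for general MDPs, where a single merging state rules out nearly lossless replay (Theorem 11).

## 2 Problem Description

### 2.1 Tree Markov Decision Problems

We follow the notation of [1]. A T-MDP is a finite episodic MDP of horizon $\mathcal H$ in which each state has a unique state-action path from the starting state $s_1$. An episode is therefore identified with its terminal state $\sigma\in\Sigma$. Let $q(\sigma)$ be the product of the transition probabilities on the path to $\sigma$. The tree is known and $q$ is not.

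For a deterministic policy $\pi$, let $X(\pi)$ be the set of terminal states whose paths use only actions of $\pi$. An episode of $\pi$ ends at $\sigma\in X(\pi)$ with probability $q(\sigma)$. We call this distribution $q_\pi$.

### 2.2 Replay Problems

A *logger* plays $T$ episodes. It chooses the policy for episode $t$ by any randomised rule that depends on the log so far. The policy may be stochastic. Let $x^t(\sigma)\in[0,1]$ be the product of its action probabilities on the path to $\sigma$. The outcome $\sigma^t$ equals $\sigma$ with probability $x^t(\sigma)q(\sigma)$, so

$$\sum_{\sigma\in\Sigma}x^t(\sigma)q(\sigma)=1. \tag{1}$$

The *log* is $(x^t,\sigma^t)_{t\le T}$. It is *fixed* if $x^1,\dots,x^T$ are chosen in advance. The play counts after $t$ episodes are

$$n^t(\sigma)=\sum_{i\le t}x^i(\sigma),\qquad n^t(\pi)=\min_{\sigma\in X(\pi)}n^t(\sigma).$$

For deterministic policies these are the counts of [1].

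A *replay rule* for $\pi$ is a randomised map from the log to $m$ episodes. It does not know $q$. Its *error* is the total variation distance between the law of its output and $q_\pi^{\otimes m}$.

For an integer $n\ge1$, let $m^\star(n,\delta)$ be the largest $m$ with the following property. For every tree and every $\pi$, some rule has error at most $\delta$ under all transition probabilities and all loggers that ensure $n^T(\pi)\ge n$.

## 3 Independent Episodes of $\pi$

Our main tool is a representation in which the terminal states generate data independently of one another.

### 3.1 Tape View of a T-MDP

Give each $\sigma$ a *tape* $\mathcal P_\sigma$, a Poisson process of rate $q(\sigma)$ on $(0,\infty)$, with different tapes independent. Put a reading head on each tape. If the heads move at speeds $x(\sigma)$, then by (1) the first point is met after an $\mathrm{Exp}(1)$ time. Independently of that time, it lies on tape $\sigma$ with probability $x(\sigma)q(\sigma)$. This is the soft local time construction of Popov and Teixeira [2].

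The waiting time has the same law for every $q$. An observer of the log can therefore draw the waiting times and reconstruct the tapes. We shall also need to steer the heads, so we allow a more general procedure.

A *clock scheme* starts with heads $c^0(\sigma)=0$. In episode $t$, once $x^t$ is known, it picks factors $v^t(\sigma)\ge1$. It then observes $\sigma^t$, draws an independent $E^t\sim\mathrm{Exp}(1)$, and picks *skips* $k^t(\sigma)\ge0$. Both choices are deterministic functions of what has been seen by then. It sets

$$c^t(\sigma)=c^{t-1}(\sigma)+v^t(\sigma)x^t(\sigma)E^t+k^t(\sigma).$$

The *stamp* of episode $t$ is $c^t(\sigma^t)-k^t(\sigma^t)$. With $\phi(v)=v-1-\ln v$, the *cost* of the scheme is

$$D=\sum_{\sigma}q(\sigma)\,\mathbb E\sum_{t\le T}\Big(x^t(\sigma)\,\phi(v^t(\sigma))+k^t(\sigma)\Big).$$

**Proposition 1 (Stamps as tapes).** *The log and its stamps can be coupled with independent tapes so that the following holds with probability at least $1-\sqrt{D/2}$. For all $t\le T$ and all $\sigma$, the set $\mathcal P_\sigma\cap(0,c^t(\sigma)]$ is exactly the set of stamps of the episodes $i\le t$ with $\sigma^i=\sigma$.*

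*Proof.* Define an ideal process driven by the tapes. In episode $t$, choose $x^t$ by the logger's rule. Move the heads at speeds $v^t(\sigma)x^t(\sigma)$ until one meets a new point. Let $E^t$ be the time taken and $\sigma^t$ the tape on which this happens. Then perform the skips, and abort if any skip passes over a point. Unless it aborts, the ideal process has the stated property.

By the strong Markov property, at each stage the parts of the tapes ahead of the heads are independent Poisson processes, independent of the past. Given the past and $x^t$, the ideal density of $(E^t,\sigma^t)$, jointly with not aborting, is therefore

$$v^t(\sigma^t)x^t(\sigma^t)q(\sigma^t)\exp\Big(-E^t\sum_\sigma q(\sigma)v^t(\sigma)x^t(\sigma)-\sum_\sigma q(\sigma)k^t(\sigma)\Big).$$

The real density is $x^t(\sigma^t)q(\sigma^t)e^{-E^t}$. By (1), the logarithm of the ratio of real to ideal is

$$-\ln v^t(\sigma^t)+E^t\sum_\sigma q(\sigma)x^t(\sigma)(v^t(\sigma)-1)+\sum_\sigma q(\sigma)k^t(\sigma).$$

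Sum over $t$ and take expectations under the real law. Counting "abort" as one extra outcome, the KL divergence of the real transcript $(x^t,E^t,\sigma^t)_{t\le T}$ from the ideal one is exactly $D$. By Pinsker's inequality, the transcripts can be coupled to agree with probability at least $1-\sqrt{D/2}$. Finally, draw the tapes from their conditional law given the ideal transcript. ∎

### 3.2 Steering the Heads

The points on the tapes of $X(\pi)$, read in increasing order, are independent episodes of $\pi$. We can read them only as far as the slowest head. Without steering, some heads in a large tree will lag far behind their play counts.

We therefore push lagging heads forward, so that *every* head stays above prescribed lines $(1-\mu_j)n^t(\sigma)-h_j$. Proposition 1 charges for this only on average, with weights $q(\sigma)$ that sum to $1$ over $X(\pi)$. This is why the size of the tree will not appear in the bound.

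Fix finitely many pairs $(\mu_j,h_j)$ with $0<\mu_j\le1/3$ and $h_j>0$. For a head at $c$ with play count $n$, define its *slacks* $y_j$ and the functions $f_j$ by

$$y_j=30+c-(1-\mu_j)n+h_j,\qquad f_j(y)=\frac{\mu_j}{e^{\mu_jy}-1}\le\frac1y .$$

> **Algorithm 1: Replay-T**
>
> Set $c(\sigma)=n(\sigma)=0$ for all $\sigma$. For $t=1,\dots,T$:
>
> 1. Draw $E^t\sim\mathrm{Exp}(1)$.
> 2. For each $\sigma$, set $b^t(\sigma)=2\max_jf_j(y_j(\sigma))$.
> 3. For each $\sigma$, add $(1+b^t(\sigma))x^t(\sigma)E^t$ to $c(\sigma)$, and add $x^t(\sigma)$ to $n(\sigma)$.
> 4. Stamp episode $t$ with $c(\sigma^t)$.
> 5. For each $\sigma$, raise $c(\sigma)$ to $\max_j\{(1-\mu_j)n(\sigma)-h_j\}$ if it is lower. Call the increase $k^t(\sigma)$.
>
> The *list* of $\pi$ at time $t$ consists of the episodes $i\le t$ with $\sigma^i\in X(\pi)$, in increasing order of stamp.

**Theorem 2 (Replay of a policy).** *Let $\delta\in(0,1)$ and suppose that $\sum_je^{-\mu_jh_j/2}\le\delta/5$. Fix any T-MDP, logger and policy $\pi$. The run can be coupled with independent $Z_1,Z_2,\ldots\sim q_\pi$ so that the following holds with probability at least $1-\delta$. For all $t\le T$, the list of $\pi$ at time $t$ begins with $Z_1,\dots,Z_m$ for every positive integer*

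$$m\le n^t(\pi)-\tfrac32\min_j\big(\mu_jn^t(\pi)+h_j\big).$$

We prove the theorem in three steps. In the first two we fix $\sigma$ and omit it from the notation. Line 5 ensures that all slacks are at least $30$ at the start of each episode. Hence $b^t\le1/15$.

#### 3.2.1 A potential for one head

Let $F_j(y)=-\ln(1-e^{-\mu_jy})$.

**Lemma 3 (Drift).** *Given the past and $x^t$, line 3 changes $F_j(y_j)$ by at most $-x^tf_j(y_j)^2$ in expectation, where $y_j$ is the slack before that line.*

*Proof.* Omit $j$ and $t$. Differentiation gives $F'=-f$, $F''=f(f+\mu)$ and $(\ln F'')'=-(\mu+2f)$. Thus $F''$ is decreasing. Since $f(y)\le1/y$, for $y\ge30$ we have

$$F''(y-1)\le e^{1/3}(30/29)^2F''(y)\le\tfrac32F''(y).$$

Line 3 adds $\xi=x\big((1+b)E-1+\mu\big)\ge-1$ to the slack. Its moments are

$$\mathbb E\xi=x(b+\mu),\qquad \mathbb E\xi^2=x^2\big((1+b)^2+(b+\mu)^2\big)\le x\big((16/15)^2+(2/5)^2\big)\le\tfrac43x.$$

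By Taylor's theorem, with $f=f(y)$,

$$\mathbb EF(y+\xi)-F(y)\le-xf(b+\mu)+xf(f+\mu)=-xf(b-f)\le-xf^2,$$

because $b\ge2f$. ∎

#### 3.2.2 Cost of steering

**Lemma 4 (Cost per terminal state).** *Under the hypothesis of Theorem 2, every $\sigma$ satisfies*

$$\mathbb E\sum_{t\le T}\big(x^t(b^t)^2+k^t\big)\le\tfrac54\delta^2.$$

*Proof.* Let $\Psi=\sum_jF_j(y_j)/f_j(30)\ge0$. Since $1/f_j(30)\ge30$, Lemma 3 shows that line 3 lowers $\Psi$ in expectation by at least $30x^t\max_jf_j(y_j)^2\ge x^t(b^t)^2$.

A skip of length $k^t>0$ raises every slack, and takes some $y_j$ from $30-k^t$ to $30$. As $f_j$ is decreasing, the skip lowers $\Psi$ by at least $k^t$.

The expected sum is therefore at most the initial value of $\Psi$. Using $F_j(y)\le1/(e^{\mu_jy}-1)$ and $e^z-1\le ze^z$, this value is

$$\sum_j\frac{F_j(30+h_j)}{f_j(30)}\le\sum_j\frac{30e^{30\mu_j}}{e^{\mu_j(30+h_j)}-1}\le\sum_j\frac{30}{e^{\mu_jh_j}-1}.$$

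By hypothesis, $\sum_je^{-\mu_jh_j}\le\delta^2/25\le1/25$. The last sum is thus at most $30\cdot\frac{25}{24}\cdot\frac{\delta^2}{25}=\frac54\delta^2$. ∎

#### 3.2.3 Final step

Each head depends only on its own values $x^t(\sigma)$ and on the common $E^t$. The list of $\pi$ is therefore unchanged if we use $v^t=1$ and $k^t=0$ outside $X(\pi)$. For this scheme, $\phi(1+b)\le b^2/2$ and Lemma 4 give $D\le\frac54\delta^2$. The coupling of Proposition 1 then fails with probability at most $4\delta/5$.

Merge the tapes of $X(\pi)$. The result is a Poisson process of rate $1$, whose successive labels $Z_1,Z_2,\dots$ are independent with law $q_\pi$. Let $N(r)$ count its points in $(0,r]$.

The process $\exp\big(-\mu N(r)+(1-e^{-\mu})r\big)$ is a martingale of mean $1$, and $1-e^{-\mu}\ge\mu(1-\mu/2)$. By Ville's maximal inequality, except with probability $\sum_je^{-\mu_jh_j/2}\le\delta/5$,

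$$N(r)\ge(1-\mu_j/2)r-h_j/2\quad\text{for all }r\ge0\text{ and all }j. \tag{2}$$

Suppose that the coupling succeeds and (2) holds. Fix $t$ and $j$, and put $n=n^t(\pi)$ and $r=(1-\mu_j)n-h_j$. If $r\le0$, the claim for this $j$ is empty. Otherwise, every head in $X(\pi)$ has reached $r$, so the list begins with $Z_1,\dots,Z_{N(r)}$. By (2), $N(r)\ge n-\frac32(\mu_jn+h_j)$. This proves Theorem 2. ∎

## 4 Algorithms and Analysis

### 4.1 Replay-T for a Single Policy

#### 4.1.1 Efficient implementation

The stamps do not depend on $\pi$, so one pass over the log serves all policies. Nor is it necessary to enumerate the tree. The stamp of episode $t$ depends only on $E^i$ and $x^i(\sigma^t)$ for $i\le t$. With $J$ lines, all stamps can be computed using $O(T^2(\mathcal H+J))$ operations and policy queries.

#### 4.1.2 Number of episodes

**Corollary 5.** *Let $\delta\in(0,1)$.*

*(a) If the logger ensures $n^T(\pi)\ge n$, then any $m\le n-3\sqrt{2n\ln(5/\delta)}$ episodes of $\pi$ can be replayed with error at most $\delta$.*

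*(b) The lines can be chosen so that the conclusion of Theorem 2 holds, simultaneously at all $t$ with $n=n^t(\pi)\ge1$, for*

$$m\le n-8\sqrt{n\ln\big(5(2+\log_2n)^2/\delta\big)}.$$

*Proof.* For (a), use one line, with $h=\sqrt{2n\ln(5/\delta)}$ and $\mu=h/n$. The claim is empty unless $3h<n$, in which case $\mu<1/3$. Output the first $m$ entries of the list, padding arbitrarily if it is too short.

For (b), take $\mu_j=2^{-j}/3$ and $h_j=(2/\mu_j)\ln(5(j+1)(j+2)/\delta)$ for integers $0\le j\le\log_2T$. Let $\ell$ be the logarithm in the statement. The claim is empty if $\ell>n/9$. Otherwise some $j\le\log_2n$ satisfies $\mu_j\le\sqrt{\ell/n}<2\mu_j$. For this $j$ we have $\mu_jn+h_j\le5\sqrt{n\ell}$. ∎

#### 4.1.3 Confidence bounds

Any test or confidence sequence designed for independent data can now be applied to a policy fixed in advance, at the price of an extra $\delta$ in its mistake probability.

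For example, the empirical distribution function of $m$ independent samples is uniformly within $\sqrt{\ln(2/\delta)/(2m)}$ of the true one with probability at least $1-\delta$ [3]. Under Corollary 5(a), the same band holds for the return of $\pi$ with probability at least $1-2\delta$. For returns in $[0,1]$, it bounds the value, all quantiles and all conditional values at risk together. By comparison, the width $\sqrt{8\ln(1/\delta)/(3n)}$ in [1] concerns the value alone.

### 4.2 Uneven Play Counts

In a large tree, $n^T(\pi)$ may be zero because of a few improbable terminal states. For a fixed log, the minimum can be replaced by the *shortfall*

$$\chi(u)=\frac1u\sum_{\sigma\in X(\pi)}q(\sigma)\big(u-n^T(\sigma)\big)_+^2 .$$

**Theorem 6 (Instance-specific replay).** *For a fixed log, let $u>0$, $\delta\in(0,1)$ and $1\le m\le u-4\sqrt{2u\ln(5/\delta)}$. There is a rule, not depending on $q$, that replays $m$ episodes of $\pi$ with error at most $\sqrt{2\chi(u)}+2\delta$.*

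*Proof.* Run Replay-T with one line, taking $h=\sqrt{2u\ln(5/\delta)}$ and $\mu=h/u<1/4$. As in Section 3.2.3, leave the heads outside $X(\pi)$ unsteered. For $\sigma\in X(\pi)$ write $n_\sigma=n^T(\sigma)$, and make two changes.

- If $u/2\le n_\sigma<u$, multiply all head positions and stamps of $\sigma$ by $\alpha=u/n_\sigma\le2$.
- If $n_\sigma<u/2$, add $u$ to the final skip of $\sigma$.

Every head in $X(\pi)$ now ends at or beyond $(1-\mu)u-2h=u-3h$.

The first change gives the factor $\alpha(1+b^t)$ and the skip $\alpha k^t$. We have

$$\phi(\alpha(1+b))=\phi(\alpha)+\phi(1+b)+(\alpha-1)b\le(\alpha-1)^2+b^2,$$

and $n_\sigma(\alpha-1)^2\le2(u-n_\sigma)^2/u$. The second change costs $u\le4(u-n_\sigma)^2/u$. Lemma 4 therefore gives $D\le4\chi(u)+\frac52\delta^2$.

By (2), $N(u-3h)\ge u-4h\ge m$ except with probability $\delta/5$. The first $m$ entries of the list thus have error at most $\sqrt{D/2}+\delta/5\le\sqrt{2\chi(u)}+2\delta$. ∎

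### 4.3 Replaying Learning Algorithms

Let $\mathcal L$ be any learning algorithm that chooses a deterministic policy in each episode, such as Ucb-T or Lucb-T of [1]. Let $\tilde n^i(\sigma)$ denote its own play counts after $i$ episodes. Fix $\epsilon,\delta\in(0,1)$ and put $h=\frac2\epsilon\ln\frac{4T}{\epsilon\delta}$. Call its episode $i\le T$ *covered* if

$$\tilde n^i(\sigma)\le(1-\epsilon)\,n^T(\sigma)-2h-2\quad\text{whenever }\tilde n^i(\sigma)>0.$$

To replay $\mathcal L$, stamp the log without steering ($v^t=1$, $k^t=0$), and treat the stamps as tapes. Give $\mathcal L$ a second set of heads, starting at $0$. When it chooses $\pi$, move the heads of $X(\pi)$ at unit speed until one meets a new stamp, and return that episode. Halt before the first uncovered episode, or if no stamp lies ahead.

**Theorem 7 (Replay of a learner).** *For every T-MDP, logger and $\mathcal L$, the log and the replay can be coupled with a genuine run of $\mathcal L$ so that, with probability at least $1-\delta$, the replay reproduces all covered episodes of that run.*

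Thus a log can stand in for any experiment whose play counts are slightly smaller than its own. The proof is in Appendix A.

## 5 Lower Bounds

### 5.1 Optimality on Trees

On a small tree, a rule can learn $q$ and invent episodes. Rich observations prevent this. The *$L$-refinement* of a T-MDP replaces each terminal state $\sigma$ by a forced move to one of $L^2$ new terminal states, which we call the *tags* of $\sigma$. The tag distributions are arbitrary and unknown. Each tag inherits the play count of $\sigma$, so $n^T(\pi)$ and $\chi$ are unchanged.

For a fixed log, let $N(\sigma)$ be the number of logged episodes that reach $\sigma\in X(\pi)$. Let $M(\sigma)$ be the corresponding number in $m$ independent episodes of $\pi$.

**Lemma 8 (Episodes cannot be invented).** *Let $L^2>T$. Suppose that a rule has error at most $\delta$ on the $L$-refinement for all tag distributions. Then $M$ and $N$ can be coupled so that*

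$$\mathbb P\{M(\sigma)>N(\sigma)\text{ for some }\sigma\}\le\delta+\frac{m^2}L+\frac{mL}{L^2-T}.$$

*Proof.* For each $\sigma$, independently declare a uniformly random set of $L$ tags *valid*, and make the tag distribution uniform on that set. Given these sets, couple the output with $m$ genuine episodes so that they differ with probability at most $\delta$.

The genuine episodes have valid tags, which are distinct except with probability $m^2/L$. Given the log, a tag that is absent from it is valid with probability at most $L/(L^2-T)$. So the output contains an unlogged valid tag with probability at most $mL/(L^2-T)$.

Outside these three events, the genuine episodes end at distinct tags that all occur in the log. Hence $M\le N$. ∎

Let $\Phi$ be the standard normal distribution function, and let $z_\delta=\Phi^{-1}(1-\delta)$.

**Theorem 9 (The worth of a play count).** *For $0<\delta<1/2$, we have $\mathbb P\{\mathrm{Poisson}(n)<m^\star(n,\delta)\}\le\delta$, and*

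$$\Big\lfloor n-3\sqrt{2n\ln(5/\delta)}\Big\rfloor\le m^\star(n,\delta)\le\max\Big\{0,\;n+1-z_\delta\sqrt{n/2}\Big\}.$$

*In particular, $n-m^\star(n,\delta)=\Theta\big(\sqrt{n\ln(1/\delta)}\big)$ uniformly for $e^{-n}\le\delta\le0.05$.*

*Proof.* The left inequality is Corollary 5(a).

In the star, $\sum_\sigma N(\sigma)\sim\mathrm{Bin}(nK,1/K)$, whereas $\sum_\sigma M(\sigma)=m$. Apply Lemma 8 with $m=m^\star$, let $L\to\infty$, and then let $K\to\infty$. This gives the Poisson bound.

Zubkov and Serov [4] prove that for integers $1\le j\le rp$,

$$\mathbb P\{\mathrm{Bin}(r,p)\le j\}\ge\Phi\big(-\sqrt{2r\,\mathrm{kl}(j/r,p)}\big),$$

where $\mathrm{kl}$ is the Bernoulli KL divergence. Use $\mathrm{kl}(a,p)\le(a-p)^2/(p(1-p))$ and pass to the Poisson limit. For $1\le j\le n$ we obtain

$$\mathbb P\{\mathrm{Poisson}(n)\le j\}\ge\Phi\big(-(n-j)\sqrt{2/n}\big).$$

This also holds for $j=0$, since $\Phi(-\sqrt{2n})\le e^{-n}$.

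The case $j=n$ shows that $m^\star\le n$. If $m^\star\ge1$, taking $j=m^\star-1$ gives the right inequality. In the stated range, $z_\delta=\Theta(\sqrt{\ln(1/\delta)})$ and $z_\delta\sqrt{n/2}\ge2$, which yields the last claim. ∎

**Theorem 10 (Converse to Theorem 6).** *Fix a T-MDP, a fixed log and $\pi$. Suppose that on every refinement, some rule replays $m$ episodes with error at most $\delta$ for all tag distributions. Then $\delta\ge\chi(m)/(4+\chi(m))$, even if the rule knows $q$ on the unrefined tree.*

*Proof.* Assume $\chi=\chi(m)>0$. Put $w(\sigma)=(1-n^T(\sigma)/m)_+$. In the coupling of Lemma 8, let

$$Y=\sum_{\sigma\in X(\pi)}w(\sigma)\big(M(\sigma)-N(\sigma)\big).$$

Then $\mathbb EY=\chi$. Each of $\sum wM$ and $\sum wN$ is a sum over independent episodes, so each has variance at most $m\sum qw^2=\chi$. Hence $\mathbb EY^2\le\chi^2+4\chi$.

By the Cauchy–Schwarz inequality, $\chi^2\le\mathbb E[Y^2]\,\mathbb P\{Y>0\}$. The event $Y>0$ requires $M(\sigma)>N(\sigma)$ for some $\sigma$. Apply Lemma 8 and let $L\to\infty$. ∎

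Consider any sequence of instances with $m\to\infty$. By Theorem 10, $\chi(m)\to0$ is necessary for replaying $m$ episodes on all refinements with vanishing error. By Theorem 6, it is sufficient for replaying $(1-o(1))m$.

### 5.2 General MDPs

Now allow paths to merge, while still requiring that no state repeats within an episode. Let $d^\pi(s)$ be the probability that $\pi$ visits $s$. A fixed log has *coverage $n$* if, for every non-terminal $s$, the expected number of logged visits to $(s,\pi(s))$ is at least $n\,d^\pi(s)$. On a tree with positive transition probabilities, this says exactly that $n^T(\pi)\ge n$.

**Theorem 11 (Replay without the tree).** *Let $m\ge1$.*

*(a) With $S$ non-terminal states and coverage $n\ge m$, the queue-based evaluator of [5] replays $m$ episodes with error at most $S\frac mn\big(3+8\ln\frac nm\big)$.*

*(b) For integers $1\le K\le n/3$, there are a family of MDPs of horizon $2$ with $K+1$ non-terminal states, a policy, and a fixed log of coverage $n$, on which every rule has worst-case error at least $\frac1{12}\big(1-e^{-mK/(10n)}\big)$.*

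The proof is in Appendix B. For $\delta\le1/24$, part (b) forces $m\le170\,\delta n/K$, and part (a) matches this up to a logarithmic factor. When $K=1$, the MDP differs from a tree at only one state.

## 6 Related Work and Discussion

The play counts, and the view of policies as arms that share data, are from Shah et al. [1]. They use negative dependence to study one linear statistic of the log. We compare the log with a bandit arm as whole statistical experiments, in the sense of Le Cam [6].

Replay was developed for contextual bandits by Li et al. [7]. Mandel et al. [5] extended it to MDPs with queue-based and rejection-sampling evaluators. Tang et al. [8] observe that these methods halt early under rich observations, and address this by learning latent states. The star shows why such methods fall short of the play count:

- Rejection sampling of whole episodes needs a logged policy that covers the target. For $K\ge2$ there is none.
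- The queue-based and per-state evaluators draw a logged second state, and then need a logged visit to it with the action left. One exists with probability at most $(n+1)/K$. For $K\gg n$ they usually halt in the first episode.

Closest in purpose is the multi-rejection sampling of Chandak et al. [9], which accepts samples against the average of the logging distributions. For a fixed log the accepted samples have the right proportions in expectation, but they are not independent. In the star with $K=2$, every episode that goes left is accepted. Given that $n$ are accepted, the number from the first state is hypergeometric, with variance about $n/8$ instead of $n/4$. Block and Polyanskiy [10] give nearly tight bounds for approximate rejection sampling of one output from a single proposal. We are not aware of an earlier tight bound for producing many independent samples from many adaptively chosen proposals.

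The unsteered tapes are the soft local times of Popov and Teixeira [2], which are related to Meyer's time change for point processes [11]. De Bernardini, Gallesco and Popov [12] refine soft local times to compare the occupation counts of a Markov chain and an independent sample in total variation. Their bound depends on the metric entropy of the state space. Our additions are the use of the construction as a statistical procedure when $q$ is unknown, and the steering that removes all dependence on the size of the tree.

The potential $F_j$ is modelled on Doob's transform for a drifting Brownian motion conditioned to stay positive. The hidden-support argument of Lemma 8 is standard, and is used for sample amplification by Axelrod et al. [13].

## 7 Conclusion and Future Work

In a T-MDP, a play count of $n$ is worth $n-\Theta(\sqrt{n\ln(1/\delta)})$ genuine plays, and these can be found by sorting the log. The reason is that on a tree, the ratio between logged and target visitation probabilities is known even when the probabilities are not. Theorem 11 shows what is lost when paths merge and this ratio becomes unknown.

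Two questions remain. As $n\to\infty$ and then $\delta\to0$, the Poisson bound gives a loss of at least $(1-o(1))\sqrt{2n\ln(1/\delta)}$, and our upper bound is three times this. We do not know the exact constant. We also do not know whether the factor $\ln T$ in Theorem 7 is necessary.

## A Proof of Theorem 7

The unsteered scheme has $D=0$, so we may generate the log from the tapes as in the proof of Proposition 1. Call the points of $\mathcal P_\sigma$ beyond $c^T(\sigma)$ *hidden*. Given the transcript of the log, the hidden points form independent Poisson processes.

Run $\mathcal L$ on the full tapes for $T$ episodes, with heads $\tilde c^i(\sigma)$ and the same private randomness as in the replay. By the same construction, this is a genuine run of $\mathcal L$, with independent $\mathrm{Exp}(1)$ waiting times. Its covered episodes form an initial segment $1,\dots,I$. The replay reproduces them unless the run meets a hidden point during these episodes.

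Condition on the transcript of the log, and follow the learner's heads in continuous time. Hidden points are met at rate $\sum q(\sigma)$, summed over the moving heads that are beyond $c^T(\sigma)$. Whether an episode is covered is known once its policy is chosen, so the end of episode $I$ is a stopping time. The failure probability is at most the expected number of hidden points met, which by optional stopping equals

$$\mathbb E\sum_\sigma q(\sigma)\big(\tilde c^I(\sigma)-c^T(\sigma)\big)_+. \tag{3}$$

Put $\mu=\epsilon/2$, fix $\sigma$, and define

$$U=\max_{0\le t\le T}\big((1-\mu)n^t-c^t\big),\qquad W=\max_{0\le i\le T}\big(\tilde c^i-(1+\mu)\tilde n^i\big).$$

If $\tilde n^I=0$, then $\tilde c^I=0$. Otherwise episode $I$ is covered, which gives $(1+\mu)\tilde n^I\le(1-\mu)n^T-2h-2$. In both cases,

$$(\tilde c^I-c^T)_+\le(U-2-h)_++(W-h)_+.$$

For $E\sim\mathrm{Exp}(1)$, $x\in[0,1]$ and $\mu\le1/2$,

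$$\mathbb Ee^{-\mu xE}=\frac1{1+\mu x}\le e^{-\mu(1-\mu)x},\qquad \mathbb Ee^{\mu E}=\frac1{1-\mu}\le e^{\mu(1+\mu)}.$$

Hence $e^{\mu((1-\mu)n^t-c^t)}$ and $e^{\mu(\tilde c^i-(1+\mu)\tilde n^i)}$ are supermartingales, each in the filtration of its own run.

Apply Ville's inequality to the first from the earliest time at which $n^t\ge1$. Up to and including that time, $n^t<2$. Apply it to the second from the moment $\mathcal L$ first chooses a policy consistent with $\sigma$. For $r>0$, this gives

$$\mathbb P\{U>2+r\}\le\mathbb P\{n^T\ge1\}\,e^{-\mu r}\le\mathbb E[n^T]\,e^{-\mu r},\qquad \mathbb P\{W>r\}\le\mathbb E[\tilde n^T]\,e^{-\mu r}.$$

By (1), $\sum_\sigma q(\sigma)n^T(\sigma)=\sum_\sigma q(\sigma)\tilde n^T(\sigma)=T$. Integrating the tails over $r>h$ bounds (3) by $2Te^{-\mu h}/\mu=\delta$. ∎

## B Proof of Theorem 11

**Part (a).** Give each state-action pair an infinite stack of independent successor states, from which the log is generated. The evaluator runs $\pi$ by rereading these stacks from the top. (Shuffling the logged entries first, as in [5], does not change the law of the stacks.) With the full stacks it would produce $m$ genuine episodes.

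It can therefore fail only if, at some state $s$, the demand $M_s$ of this genuine run exceeds the number $N_s$ of logged visits to $(s,\pi(s))$.

Let $d=d^\pi(s)>0$. Then $\mathbb EM_s=md$, and $N_s$ is a sum of independent Bernoulli variables with mean at least $nd$. By the Markov and Chernoff inequalities,

$$\mathbb P\{M_s>N_s\}\le\mathbb P\{M_s>nd/2\}+\mathbb P\{M_s\ge1,\;N_s<nd/2\}\le\frac{2m}n+\min\{md,\;e^{-nd/8}\}.$$

If $nd\le8\ln(n/m)$, the minimum is at most $8\frac mn\ln\frac nm$. Otherwise it is at most $m/n$. Summing over $s$ proves the claim.

**Part (b).** The non-terminal states are $s_1$ and $s'_1,\dots,s'_K$. The unknown parameters are $y_i\in\{1/10,1\}$, called *low* and *high*, and bits $\theta_i$.

- At $s_1$, left leads to each $s'_i$ with probability $1/(10n)$, and right leads to $s'_i$ with probability $y_i/n$. With the remaining probability, the episode ends.
- At $s'_i$, left leads to one of two terminal states, determined by $\theta_i$. Right leads to a third terminal state.

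The target always goes left. The log has $n$ episodes of (left, right) and $n$ episodes of (right, left). It visits $(s_1,\text{left})$ exactly $n$ times. Its number $N_i$ of visits to $(s'_i,\text{left})$ has mean $y_i\ge1/10=n\,d^\pi(s'_i)$. So it has coverage $n$.

Suppose that a rule has error at most $\delta$ for all parameters. Draw the parameters independently and uniformly. Let $I$ be the index of the first state $s'_i$ that appears in the output. Events involving $I$ are understood to include its existence.

For genuine episodes, $I$ exists with probability

$$\kappa=1-\Big(1-\frac K{10n}\Big)^m\ge1-e^{-mK/(10n)},$$

and it is independent of the parameters. For the rule's output, therefore,

$$\mathbb P\{y_I\text{ low}\}\ge\kappa/2-\delta,\qquad \mathbb P\{y_I\text{ high}\}\le\kappa/2+\delta.$$

If $N_i=0$, the log reveals nothing about $\theta_i$, so the rule reports the correct successor of $s'_i$ with probability at most $1/2$. Genuine episodes always show the correct successor. Hence $\mathbb P\{N_I=0\}\le2\delta$.

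Now fix all parameters except $y_i$, and consider a log with $N_i\ge1$. Since $K\le n/3$, the ratio of its likelihood under low to its likelihood under high is at most

$$10^{-N_i}\Big(1+\frac{0.9}{n-K}\Big)^n\le\frac{e^{1.35}}{10}<0.4.$$

Summing over logs and over $i$ gives $\mathbb P\{y_I\text{ low},\,N_I\ge1\}\le0.4\,\mathbb P\{y_I\text{ high}\}$. Combining the bounds,

$$\kappa/2-\delta\le2\delta+0.4\,(\kappa/2+\delta).$$

This gives $\delta\ge3\kappa/34\ge\kappa/12$. ∎
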